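# How Many Negative Partial Correlations Does Random Scan Need? Sharp Answers for Gaussian Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare scans of the single-coordinate Gibbs sampler for Gaussian targets by their asymptotic $L^2$ convergence times. Roberts and Rosenthal (2015) tentatively recommended random scan when some negative partial correlations cannot be removed by sign changes. We show that uniform random scan needs three such correlations to beat some fixed ordering, and four to beat every fixed ordering. It needs only one to beat a scan whose ordering changes between sweeps. Examples attain all three numbers. More generally, for each $m\ge2$ we find the exact supremum of its advantage over the best fixed ordering when there are at most $m$ such correlations. The answer is asymptotic to $2m/\pi^2$ and does not involve the dimension.

**Keywords.** Gibbs sampler, convergence rate, random scan, deterministic scan, partial correlation, signed graph

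## 1. Introduction.

The Gibbs sampler has been a standard tool of Bayesian computation since Gelfand and Smith (1990). It redraws one of $d$ coordinates at a time from its full conditional distribution, and the user must decide which coordinate comes next. The *random scan* makes independent uniform choices. A *fixed scan* repeats one permutation $\sigma$ of the coordinates. We shall also consider *sweeping scans*, which follow an arbitrary sequence $S=(\sigma_1,\sigma_2,\ldots)$ of permutations.

For Gaussian targets, Roberts and Sahu (1997) proved that fixed scans beat random scan when no partial correlation is negative. The same then holds if the negative ones can be removed by changing the signs of some coordinates. From a series of non-Gaussian examples, Roberts and Rosenthal (2015) drew two tentative rules: use random scan when the negative partial correlations cannot be removed, and do not alter a deterministic ordering during a run. They pointed out that the first rule had no rigorous support even for Gaussians. We determine here how much these choices can gain or lose in the Gaussian case, given the amount of negative dependence.

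Several later comparisons are expressed through the dimension. For general targets, the worst slowdown of a fixed scan, measured by spectral gaps, has order $d^2$ (Gaitonde and Mossel, 2024; Kwon, 2026); see also He et al. (2016). The Gaussian problem is equivalent to one about coordinate descent on quadratics. There, Sun and Ye (2021) found a slowdown of about $d^2/(2\pi^2)$ for equicorrelated matrices. They also gave an upper bound of order $\lambda_{\max}^2\log^2 d$, where $\lambda_{\max}$ is the top eigenvalue of the matrix scaled to unit diagonal. Xiao et al. (2019) found a slowdown of order $d^2$ for forward-backward sweeps. In the other direction, Gürbüzbalaban et al. (2017) quantified the advantage of fixed orderings for M-matrices and 2-cyclic matrices. These results do not say how many negative signs it takes to change the winner.

Let $Q$ be the precision matrix. Write $m(Q)$ for the least number of negative partial correlations achievable by sign changes. Write $k(Q)$ for the least number of coordinates we must condition on before sign changes can remove all the remaining ones. Thus $k(Q)\le m(Q)$. Let $\tau_R$, $\tau_\sigma$ and $\tau_S$ be the asymptotic $L^2$ convergence times of the three kinds of scan, all in units of $d$ updates. Finally, put
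$$\Phi(w)=\frac{1}{2\sin^2(\pi/w)},\qquad\text{so that}\quad \Phi(4)=1,\quad \Phi(5)\approx1.447,\quad \Phi(6)=2 .$$
With suprema taken over Gaussian targets of all dimensions, we shall prove that
$$\sup_{m(Q)\le m}\ \min_\sigma\ \tau_\sigma/\tau_R=\Phi\big(1+\lfloor\sqrt{4m+1}\rfloor\big)\qquad(m\ge2),\tag{A}$$
$$\sup_{k(Q)\le k}\ \max_\sigma\ \tau_\sigma/\tau_R=\Phi(k+2)\qquad(k\ge2),\tag{B}$$
$$\sup_{k(Q)\le k}\ \sup_S\ \tau_S/\tau_R=\Phi(2k+4)\qquad(k\ge0),\tag{C}$$
and that no target attains these values.

We first set up the convergence times (Section 2). Equicorrelated targets and their perturbations give the lower bounds in (A)–(C) (Section 3). An octahedron example then shows random scan beating a fixed ordering with only three negative partial correlations (Section 4). In Section 5 we bound the convergence time of an ordering by a quantity we call its width. In Section 6 we control the width using only the signs, which proves (A) and (B). Section 7 proves (C), and Section 8 returns to the two rules.

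## 2. The Gaussian Case.

Let the target be $N(0,Q^{-1})$ on $\mathbf R^d$, with $d\ge2$. Rescaling coordinates, including changing their signs, does not affect any convergence rate. So we take $Q_{ii}=1$, and the partial correlation of coordinates $i\ne j$ is then $-Q_{ij}$. We exclude $Q=I$, for which one sweep gives an exact sample. Let $\lambda\in(0,1)$ be the smallest eigenvalue of $Q$, let $r=1-\lambda$, and write
$$Q=\lambda I+rC .$$
The matrix $C$ is positive semidefinite, has unit diagonal, and has the same signs and zeros as $Q$.

### 2.1. Convergence times.

Updating coordinate $i$ acts on the mean by $I-e_ie_i^TQ$. This is an orthogonal projection for the norm $\|x\|_Q^2=x^TQx$. Given an ordering $\sigma$, label the coordinates in that order and write $Q=I+L+L^T$, with $L$ strictly lower triangular. One sweep then acts on the mean by
$$B=B_\sigma=-(I+L)^{-1}L^T .$$

We use two known facts about operator norms on mean-zero $L^2$ functions. First, one random-scan update is self-adjoint with norm $1-\lambda/d$ (Amit, 1996; Roberts and Sahu, 1997). Second, the maximal correlation of two jointly Gaussian vectors is attained by linear functions (Kolmogorov and Rozanov, 1960). Hence $n$ sweeps have norm $\|B_{\sigma_n}\cdots B_{\sigma_1}\|_Q$. The asymptotic rates per $d$ updates are therefore
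$$\rho_R=(1-\lambda/d)^d,\qquad \rho_\sigma=\text{spectral radius of }B_\sigma,\qquad \rho_S=\limsup_{n}\|B_{\sigma_n}\cdots B_{\sigma_1}\|_Q^{1/n}.$$
As in Section 5.3 of Roberts and Rosenthal (2015), the convergence time is $\tau=-1/\log\rho$. For fixed $d$, we have $\tau_R\sim1/\lambda$ as $\lambda\to0$.

### 2.2. Two classical identities.

Suppose $Bz=\theta z$, where $\theta\ne0$ and $z\in\mathbf C^d$ is a unit vector. Put $\nu=z^*Lz$. Then $\theta(1+\nu)+\bar\nu=0$ and $z^*Qz=1+2\,\mathrm{Re}\,\nu$. Thus
$$|\nu|=|\theta|\,|1+\nu|,\qquad |\theta|^{-2}=1+\frac{z^*Qz}{|\nu|^2}.\tag{1}$$
This is the usual convergence argument for the Gauss–Seidel method (see Young, 1971).

Next, let $x\in\mathbf R^d$, $y=Bx$ and $v=x-y$. Then $Qx=(I+L)v$ and $Qy=-L^Tv$. It follows that $\|x\|_Q^2-\|y\|_Q^2=|v|^2$ and $\|y\|_Q=|Q^{-1/2}L^Tv|$. Since $v$ ranges over all of $\mathbf R^d$, and a matrix has the same norm as its transpose, we get
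$$\|B\|_Q^{-2}=1+\frac1K,\qquad K=\max_{z\in\mathbf R^d\setminus\{0\}}\frac{|Lz|^2}{z^TQz}.\tag{2}$$
This is a special case of the identity of Xu and Zikatanov (2002).

### 2.3. Counting negative signs.

Call a set $A$ of coordinates *positive* if, after suitable sign changes, $Q_{ij}\le0$ for all distinct $i,j\in A$. Then $k(Q)$ is the least number of coordinates outside a positive set. Removing one coordinate from each negative pair shows that $k(Q)\le m(Q)$. These two quantities are the point and line indices of balance of a signed graph (Harary, 1959).

If every partial correlation is negative, then no triple is positive. Changing $a$ signs leaves $\binom a2+\binom{d-a}2$ negative pairs. So in that case
$$k(Q)=d-2,\qquad m(Q)=\lfloor(d-1)^2/4\rfloor.\tag{3}$$

## 3. Equicorrelated Example.

We start with $C=J$, the all-ones matrix, so that every partial correlation equals $-r$. This is the example of Sun and Ye (2021). We repeat the short calculation because we need its constant for each $d$.

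### 3.1. Fixed-scan version.

By symmetry, all orderings have the same rate. If a sequence satisfies $y_t+r(y_{t-1}+\cdots+y_{t-d+1})=0$, then $B$ maps $(y_1,\ldots,y_d)$ to $(y_{d+1},\ldots,y_{2d})$. The sequence $y_t=\gamma^t$ is a solution whenever $\gamma\neq1$ and $\gamma^d-\lambda\gamma^{d-1}=r$. In that case $\gamma^d$ is an eigenvalue of $B$.

As $\lambda\to0$, one such root tends to $e^{2\pi\mathrm i/d}$. For this root,
$$\log|\gamma^d|=\log r-\log|1-\lambda/\gamma|=-\lambda\big(1-\cos(2\pi/d)\big)+o(\lambda)=-\lambda/\Phi(d)+o(\lambda).$$
This gives:

**Conclusion 1:** *For the equicorrelated example in dimension $d$, every fixed ordering satisfies $\liminf_{\lambda\to0}\tau_\sigma/\tau_R\ge\Phi(d)$.*

### 3.2. Forward-backward version.

Now let $S$ alternate the ordering $1,\ldots,d$ with its reverse. The reversed sweep is the $Q$-adjoint of $B$. Hence $\rho_S=\|B\|_Q$, and (2) gives $\tau_S\ge2K$. We shall perturb $J$ so that $K$ stays large while every fixed ordering becomes fast.

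Recall the discrete Wirtinger inequality (Fan et al., 1955). If $t_0=t_w=0$, then
$$\sum_{a=1}^w(t_a-t_{a-1})^2\ \ge\ \frac{2}{\Phi(2w)}\sum_{a=1}^{w-1}t_a^2,\tag{4}$$
with equality when $t_a\propto\sin(\pi a/w)$.

Take $w=d$, and let $z$ be a real unit vector whose partial sums give equality in (4). Then $Jz=0$. For $0<\delta<1$, let $C_\delta$ be $J+\delta(I-zz^T)$ rescaled to unit diagonal. All its entries are positive. Its kernel is spanned by a real unit vector $z_\delta$, which tends to $z$ as $\delta\to0$. For $Q=\lambda I+rC_\delta$ we have
$$\tau_S\ge2|Lz_\delta|^2/\lambda,$$
and $2|Lz_\delta|^2\to\Phi(2d)$ as $\lambda,\delta\to0$.

Next fix $\delta$ and any ordering, and let $\lambda\to0$. Consider a unit eigenvector for an eigenvalue $\theta$ of largest modulus, and pass to a subsequence along which it converges. If the limit lies outside the kernel of $C_\delta$, then (1) keeps $|\theta|$ away from 1. Otherwise the limit is a multiple of the real vector $z_\delta$. Then $\nu\to-1/2$, and (1) gives $|\theta|^{-2}\ge1+(4-o(1))\lambda$. Hence $\limsup\tau_\sigma/\tau_R\le1/2$. Choosing first $\delta$ and then $\lambda$ small, we obtain:

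**Conclusion 2:** *For each $d\ge2$ and $\epsilon>0$, there is a $d$-dimensional Gaussian target, with all partial correlations negative, on which every fixed ordering has $\tau_\sigma<(\frac12+\epsilon)\tau_R$, while a forward-backward scan has $\tau_S>(\Phi(2d)-\epsilon)\tau_R$.*

For $d=3$ we have $m(Q)=1$, and random scan is already nearly twice as fast as the forward-backward scan. Omitting the redundant repeated update at each reversal still leaves a factor of nearly $4/3$.

## 4. Octahedron Example.

Conclusion 1 first favours random scan at $d=5$, where $m(Q)=4$. Against one particular ordering we can do better. Let $d=6$ and
$$C_{ij}=\cos\big((i-j)\pi/6\big).$$
This is the Gram matrix of six unit vectors in the plane, so it is positive semidefinite and singular. Its only zeros are at $|i-j|=3$, so its graph is an octahedron. After changing the signs of coordinates 3 and 4, the only negative partial correlations are those of $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$.

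We scan in the order $1,\ldots,6$, working with the original signs. If
$$y_t+r\sum_{j=1}^5\cos(j\pi/6)\,y_{t-j}=0,$$
then $B$ maps $(y_1,\ldots,y_6)$ to $-(y_7,\ldots,y_{12})$. For $y_t=(\mathrm ie^u)^t$, the recursion reads $G(u)=-1/r$, where
$$G(u)=\sum_{j=1}^5\cos(j\pi/6)\,(\mathrm ie^u)^{-j},\qquad G(0)=-1,\qquad G'(0)=3-2\sqrt3\,\mathrm i .$$
So there is a solution $u=-\lambda/(3-2\sqrt3\,\mathrm i)+O(\lambda^2)$, with real part $-\lambda/7+O(\lambda^2)$. The corresponding eigenvalue of $B$ is $e^{6u}$. Therefore:

**Conclusion 3:** *The octahedron example has just three negative partial correlations after sign changes, and the ordering $1,\ldots,6$ satisfies $\liminf_{\lambda\to0}\tau_\sigma/\tau_R\ge7/6$.*

## 5. Scans of Small Width.

We now turn to upper bounds, which must hold for every $d$ and every $\lambda$. The idea is that a sweep through many coordinates may behave like a sweep through only a few.

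Let $w\ge2$ be an integer, and label the coordinates in scan order. We say that the ordering has *width at most $w$* if, for each $z\in\mathbf C^d$, there are complex vectors $u_1,\ldots,u_w$ of some common dimension with
$$\sum_{a=1}^w|u_a|^2=|z|^2,\qquad \sum_{a>b}u_a^*u_b=\sum_{i>j}C_{ij}\bar z_iz_j .\tag{5}$$
Appending zero vectors shows that this property persists as $w$ increases. Throughout this section $c=\cot(\pi/w)$, so that $\Phi(w)=(1+c^2)/2$.

### 5.1. A trigonometric inequality.

We claim that for all vectors $u_1,\ldots,u_w$ and all $\phi\in[-\pi,\pi]$,
$$-2\,\mathrm{Re}\Big(e^{\mathrm i\phi}\sum_{a>b}u_a^*u_b\Big)\le(1+cs)^2\sum_a|u_a|^2,\qquad\text{where } s=|\sin(\phi/2)|.\tag{6}$$
By summing over components, it suffices to treat scalars $u_a$. By conjugation and continuity, we may assume that $0<\phi<\pi$.

The left side of (6) is the quadratic form of the Hermitian matrix $M$ with zero diagonal and all entries below the diagonal equal to $-e^{\mathrm i\phi}$. Let $\beta=(j\pi-\phi)/w$ with $1\le j\le w$. Summing two geometric series shows that $(e^{-2\mathrm ia\beta})_{a=1}^w$ is an eigenvector of $M$, with eigenvalue
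$$\frac{\sin(\phi+\beta)}{\sin\beta}=\cos\phi+\sin\phi\cot\beta .$$
These $w$ eigenvalues are distinct, and the largest has $j=1$. For that choice, $0<\beta<\pi/w$ and $s=\cos(w\beta/2)$. The eigenvalue equals $1+2s\,g(\beta)$, where
$$g(\beta)=\frac{\sin p\beta}{\sin\beta},\qquad p=\frac w2-1 .$$
So it remains to prove that $g(\beta)\le c+c^2s/2$.

Since $(w-6)^2\ge0$, we have $c^2\ge w^2/\pi^2-1\ge w^2/12-1\ge w-4$. Hence
$$p^2-1=w(w-4)/4\le wc^2/4 .$$
For $0\le t\le\beta\le\pi/w$ we also have $0\le\sin pt\le\sin(w\beta/2)$ and $1-\cos\beta\le\sin^2\beta$. It follows that
$$-g'(\beta)=\frac{p^2-1}{\sin^2\beta}\int_0^\beta\sin t\,\sin pt\,dt\ \le\ \frac{wc^2}{4}\sin(w\beta/2).$$
Integrating from $\beta$ to $\pi/w$, where $g(\pi/w)=c$, gives $g(\beta)-c\le c^2s/2$. This proves (6).

### 5.2. Convergence rate.

Suppose the ordering has width at most $w$. We may assume that $\rho=\rho_\sigma>0$. Apply (1) to an eigenvalue of modulus $\rho$. Then $\rho<1$, and the equation $|\nu|=\rho|1+\nu|$ places $\nu$ on a circle. Explicitly, for some $\phi\in[-\pi,\pi]$,
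$$-\nu=\frac{\rho e^{-\mathrm i\phi}-\rho^2}{1-\rho^2}.$$
Put $\alpha=(1-\rho)/(2\rho)$. Since $\cos\phi=1-2s^2$,
$$-2\,\mathrm{Re}(e^{\mathrm i\phi}\nu)=\frac{2\rho(1-\rho\cos\phi)}{1-\rho^2}=\frac{1+s^2/\alpha}{1+\alpha}.$$
On the other hand, $\nu=r\sum_{i>j}C_{ij}\bar z_iz_j$. By (5), (6) and Cauchy–Schwarz, the same quantity is at most
$$r(1+cs)^2\le r(1+c^2\alpha)(1+s^2/\alpha).$$
The unknown angle cancels, leaving
$$r(1+\alpha)(1+c^2\alpha)\ge1.\tag{7}$$

Now suppose that $w\ge4$, so that $\Phi=\Phi(w)\ge1$. By (7) and the arithmetic-geometric mean inequality, $1+\Phi\alpha\ge r^{-1/2}$. Bernoulli's inequality then gives
$$\rho^{-\Phi}=(1+2\alpha)^\Phi\ge1+2\Phi\alpha\ge2(1-\lambda)^{-1/2}-1>(1-\lambda/d)^{-d}=\rho_R^{-1}.$$
To check the strict inequality, note that its two sides agree at $\lambda=0$. For $0<\lambda<1$ and $d\ge2$, their derivatives satisfy
$$(1-\lambda)^{-3/2}\ge(1-\lambda)^{-(d+1)/d}>(1-\lambda/d)^{-d-1}.$$
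We have proved:

**Conclusion 4:** *For any Gaussian target and any integer $w\ge4$, an ordering of width at most $w$ satisfies $\tau_\sigma<\Phi(w)\,\tau_R$.*

**Remark.** Inequality (7) also covers $w=2,3$. With $h=(1-\rho)/(1+\rho)$, it gives $r\ge(1-h)^2/(1-h+c^2h)\ge1-h-c^2h$. Thus for every $w\ge2$,
$$\rho_\sigma\le\frac{1-\lambda\sin^2(\pi/w)}{1+\lambda\sin^2(\pi/w)}.$$
For $w=2$, this is the bound known for M-matrices (see Gürbüzbalaban et al., 2017).

## 6. Fixed Scan Orderings.

### 6.1. Positive sets.

Suppose $C=F^TF$, where $F$ is real and each of its rows has at most $w$ nonzero entries. Boman et al. (2005) then say that $C$ has *factor width* at most $w$. Fix any ordering, and list the nonzero positions of row $e$ as $i_1<i_2<\cdots$. Define
$$u_a(e)=F_{e,i_a}z_{i_a},\tag{8}$$
with $u_a(e)=0$ once the list runs out. These vectors satisfy (5). So every ordering has width at most $w$.

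For a positive set $A$, the principal submatrix $C_A$ has factor width at most 2. This is known (Boman et al., 2005), and the proof is brief. After sign changes, and treating irreducible blocks separately, we may assume that $C_A$ is irreducible with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, it has a strictly positive eigenvector $h$. The eigenvalue $\eta$ is nonnegative since $C_A$ is positive semidefinite. Then
$$x^TC_Ax=\sum_{i<j}(-C_{ij})h_ih_j\Big(\frac{x_i}{h_i}-\frac{x_j}{h_j}\Big)^2+\eta\sum_ix_i^2 .$$
Hence $C_A=F_A^TF_A$, where each row of $F_A$ has at most two nonzero entries.

### 6.2. Arbitrary orderings.

Suppose $A$ is positive and omits at most $k$ coordinates. Write $C$ as the Gram matrix of vectors $v_1,\ldots,v_d\in\mathbf R^d$. For $i\in A$, send $v_i$ to the corresponding column of $F_A$. This preserves inner products, so it defines a linear isometry on the span of those vectors. Extend it to $\mathbf R^d$ by mapping the orthogonal complement isometrically into additional coordinates.

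Let $F$ have the images of $v_1,\ldots,v_d$ as its columns. Then $C=F^TF$. Each row of $F$ has at most two nonzero entries in the columns of $A$, and there are at most $k$ other columns. Thus
$$k(Q)\le k\quad\Longrightarrow\quad C\text{ has factor width at most }k+2.\tag{9}$$
Conclusion 4 now gives the upper bound in (B). The lower bound follows from (3) and Conclusion 1, with $d=k+2$. In summary:

**Conclusion 5:** *Let $k\ge2$. For any Gaussian target with $k(Q)\le k$, every fixed ordering satisfies $\tau_\sigma<\Phi(k+2)\,\tau_R$, and this constant is best possible. In particular, every fixed ordering beats random scan when $m(Q)\le2$. By Conclusion 3, this fails for $m(Q)=3$.*

### 6.3. Well-chosen orderings.

We can do much better if we may choose the ordering. Suppose the coordinates are partitioned into $p$ positive sets and $q$ *edgeless* sets, by which we mean sets on which $C$ is the identity. Single coordinates are edgeless. Scan these sets one after another, in any order within each set. We claim that this ordering has width at most $2p+q$.

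To see this, fix $z\in\mathbf C^d$. For each set $A$ of the partition, let $y_A=\sum_{i\in A}z_iv_i\in\mathbf C^d$. If $A$ is edgeless, then $|y_A|^2=\sum_{i\in A}|z_i|^2$, and we assign to $A$ the single vector $y_A$.

If $A$ is positive, then applying (8) to $F_A$ gives two vectors $u,u'$ with
$$|u|^2+|u'|^2=\sum_{i\in A}|z_i|^2,\qquad u'^*u=\sum_{i>j,\ i,j\in A}C_{ij}\bar z_iz_j .$$
These identities imply that $|u+u'|=|y_A|$. The span of $u$ and $u'$ has dimension at most $2\le d$, so it has a linear isometry into $\mathbf C^d$ taking $u+u'$ to $y_A$. We assign to $A$ the images of $u$ and $u'$, in that order.

List all $2p+q$ vectors in the order of their sets. The first identity in (5) holds. In the second, pairs within a set give the correct terms by construction. Pairs from a later set $A'$ and an earlier set $A$ contribute
$$y_{A'}^*\,y_A=\sum_{i\in A',\,j\in A}C_{ij}\bar z_iz_j,$$
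which is also correct. This proves the claim.

It remains to find a good partition. Charging two for each positive set resembles the colouring of signed graphs by pairs of opposite colours (Zaslavsky, 1982). The count we need is the following. *If $w\ge2$ and a graph has fewer than $\lfloor w^2/4\rfloor$ edges, then its vertices can be partitioned into $p$ independent sets and $q$ single vertices, with $2p+q\le w$.*

We prove this by induction on $w$. For $w=2$ there are no edges, and one independent set suffices. For $w>2$, suppose first that some vertex has degree at least $\lfloor w/2\rfloor$. Removing it leaves fewer than
$$\lfloor w^2/4\rfloor-\lfloor w/2\rfloor=\lfloor(w-1)^2/4\rfloor$$
edges. So we make it a single vertex and apply the case $w-1$. If there is no such vertex, then greedy colouring uses at most $\lfloor w/2\rfloor$ colours, and we take the colour classes.

Now suppose $m(Q)\le m$, and let $w=1+\lfloor\sqrt{4m+1}\rfloor$. This is the integer satisfying
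$$\lfloor(w-1)^2/4\rfloor\le m<\lfloor w^2/4\rfloor .$$
Change signs so that at most $m$ partial correlations are negative, and apply the count to the graph of negative pairs. Its independent sets are positive sets, so we obtain an ordering of width at most $w$.

If $m\ge2$ then $w\ge4$, and Conclusion 4 gives the upper bound in (A). The lower bound follows from (3) and Conclusion 1, with $d=w$. We have thus shown:

**Conclusion 6:** *Let $m\ge2$. Any Gaussian target with $m(Q)\le m$ has a fixed ordering, determined by the signs of its partial correlations alone, with*
$$\tau_\sigma<\Phi\big(1+\lfloor\sqrt{4m+1}\rfloor\big)\,\tau_R .$$
*This constant is best possible for every such $m$, even if the ordering may depend on all of $Q$. In particular, some fixed ordering beats random scan when $m(Q)\le3$, and this fails for $m(Q)=4$.*

**Remark.** Taking $p=0$ and $q=4$ shows that if the conditional independence graph is four-colourable, then scanning colour by colour beats random scan, whatever the signs. By the four colour theorem (Appel and Haken, 1977), this covers every planar Gaussian Markov random field. The octahedron is planar, so the choice of ordering matters here.

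## 7. Changing Scan Orderings.

Spectral radii do not control products of different sweeps, so we now bound the norm of each sweep. Suppose $k(Q)\le k$, let $w=k+2$, and take $F$ as in (9). Fix an ordering and a real vector $z$. Define $u_a(e)$ by (8), and let $t_a(e)=u_1(e)+\cdots+u_a(e)$, with $t_0(e)=0$.

We have $(Lz)_i=r\sum_eF_{ei}\sum_{j<i}F_{ej}z_j$ and $\sum_eF_{ei}^2=1$. Applying Cauchy–Schwarz over the rows with $F_{ei}\ne0$, and summing over $i$, gives
$$|Lz|^2\le r^2\sum_e\sum_{a=1}^{w-1}t_a(e)^2 .\tag{10}$$

Also, $z^TQz=\sum_e\big(\lambda\sum_au_a(e)^2+r\,t_w(e)^2\big)$. Consider one row, and drop $e$ from the notation. Since $t_{w-1}=t_w-u_w$ and $\lambda+r=1$, Cauchy–Schwarz gives $\lambda u_w^2+rt_w^2\ge\lambda r\,t_{w-1}^2$. So this row contributes at least
$$\lambda\sum_{a=1}^{w-1}(t_a-t_{a-1})^2+\lambda r\,t_{w-1}^2 .\tag{11}$$

Put $\kappa=2/\Phi(2w)$. By (4), applied to $t_0,\ldots,t_{w-1},0$, the quantity (11) is at least $\lambda r\kappa\sum_{a<w}t_a^2$. If $w\ge3$, then $\kappa\le1$, so (2) and (10) give
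$$\|B\|_Q^{-2}\ge1+\kappa\lambda/r\ge(1+\lambda/r)^\kappa=r^{-\kappa}.$$
If $w=2$, then $\kappa=2$ and (11) equals $(1-r^2)t_1^2$. So again $\|B\|_Q^{-2}\ge r^{-\kappa}$.

Thus every sweep, in any ordering, has norm at most $r^{1/\Phi(2w)}$. Since $r<\rho_R$, this gives the upper bound in (C). The lower bound follows from (3) and Conclusion 2, with $d=k+2$. Hence:

**Conclusion 7:** *Let $k\ge0$. For any Gaussian target with $k(Q)\le k$, every sweeping scan satisfies $\tau_S<\Phi(2k+4)\,\tau_R$, and this constant is best possible. In particular, every sweeping scan beats random scan when $m(Q)=0$, and this fails for $m(Q)=1$.*

**Remark.** A cruder argument bounds all sweeping scans linearly in $m=m(Q)$. Choose signs attaining $m(Q)$, and let $N$ be the entrywise positive part of $C-I$. Then $N$ has Frobenius norm at most $\sqrt{2m}$. The entrywise absolute value of $C-I$ equals $I-C+2N$. Its top eigenvalue, which is also its norm, is therefore at most $D=1+\sqrt{8m}$. So $K\le r^2D^2/\lambda$, whence $\|B\|_Q^{-2}\ge r^{-1/D^2}$ and $\tau_S<2D^2\tau_R$.

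## 8. Discussion.

For Gaussian targets, the smallest values of $m(Q)$ at which random scan can win are as follows.

| Random scan is faster than | Least possible $m(Q)$ | Example |
|---|---|---|
| some sweeping scan | 1 | Section 3.2, $d=3$ |
| some fixed scan | 3 | Section 4 |
| every fixed scan | 4 | Section 3.1, $d=5$ |

So the first rule of Roberts and Rosenthal (2015) always selects the slower sampler when just one or two negative partial correlations survive sign changes. It does so even when many survive, provided they all involve one of two coordinates. For larger $m$, random scan can indeed beat every fixed ordering, by a factor whose supremum is asymptotic to $2m/\pi^2$. Negative signs do not guarantee any such gain. In Conclusion 2 all the partial correlations are negative, yet each fixed ordering needs at most about half the time of random scan.

Their second rule, to keep the ordering consistent, fares better. For $k\ge2$, allowing the ordering to change raises the worst case from $\Phi(k+2)$ to $\Phi(2k+4)$. On a single Gaussian target, changing the ordering can be slower than every fixed ordering by a factor of order $d^2$.

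Our results concern asymptotic $L^2$ rates with equal costs for all updates, and the Gaussian assumption is a real restriction. The two-islands model of He et al. (2016) has only attractive interactions once one block of variables is flipped. Yet they find fixed orderings whose mixing times exceed that of random scan by a factor of order $d$.

One Gaussian quantity remains undetermined, namely the worst fixed ordering as a function of $m$ rather than $k$. Conclusion 6 and the last remark show that its maximal slowdown has order $m$. The octahedron shows that its exact value differs from (A) at $m=3$. We do not know that value.
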